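# Private Online Prediction from Experts: Optimal Regret with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known near-optimal regret bounds for differentially private prediction from experts against oblivious adversaries hold in expectation. We give an algorithm whose regret has an exponential tail. With $d$ experts, $T$ rounds and a best expert of loss $L^\star$, it is $\varepsilon$-DP and has regret
$$O\Big(\sqrt{L^\star\log(d/\beta)}+\log(d/\beta)\log(d+\varepsilon T)/\varepsilon\Big)$$
with probability $1-\beta$. Approximate DP improves the dependence on $d$. Our lower bounds show that the resulting worst-case rates are optimal up to constants when $\beta$ is polynomially small in $d$, for pure DP and for every $\delta\le T^{-2}$. For smaller $\beta$, they show that pure DP must pay $\log(1/\beta)\log d/\varepsilon$, up to a factor $\log\log(1/\beta)$. The main tool is a private renewal process whose exponential moment telescopes.

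## 1 Introduction

In differentially private online prediction from experts (DP-OPE), a learner selects $x_t\in[d]$ in each of $T$ rounds and then sees a loss function $\ell_t:[d]\to[0,1]$. Its selections must hide any single loss function. Its performance is measured by
$$\mathrm{Reg}_T=L_{\rm alg}-L^\star,\qquad L_{\rm alg}=\sum_{t=1}^T\ell_t(x_t),\qquad L^\star=\min_{x\in[d]}\sum_{t=1}^T\ell_t(x).$$

Asi, Feldman, Koren and Talwar [AFKT23a] showed that privacy is much cheaper against an *oblivious* adversary, which fixes the losses beforehand, than against an *adaptive* one. Their main theorem gives expected regret $O(\sqrt T\log d/\varepsilon)$ under pure DP, and
$$O\big(\sqrt{T\log d}+T^{1/3}\log^{1/3}(1/\delta)\log d/\varepsilon\big)$$
under $(\varepsilon,\delta)$-DP. After an improvement in [AKLT24], Asi, Feldman, Kale, Koren, Singhal and Talwar [AFKKST26] reached expected regret $\widetilde O(\sqrt T+1/\varepsilon)$. Li and Ye [LY26] obtained expected regret $\widetilde O(\sqrt{L^\star/\varepsilon}+1/\varepsilon)$.

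These bounds say little about a single run. Regret can be very negative, so Markov's inequality does not apply to it. Following the best of several runs would itself require a private learner with a high-probability guarantee.

A heuristic calculation shows the difficulty. Suppose the learner's random choices persist for $1/\varepsilon$ rounds, and the lead changes hands on the same time scale. Each stretch then adds an error of mean zero and size $1/\varepsilon$, and these errors total about $\sqrt{T/\varepsilon}$. At $\varepsilon=T^{-1/2}$ this is $T^{3/4}$, while the target is $\sqrt T$. We know of no earlier bound $\widetilde O(\sqrt T+1/\varepsilon)$ that holds with high probability, even for two experts.

### 1.1 Our contributions

Throughout, $\beta$ is the failure probability and
$$\Lambda=\ln(d/\beta),\qquad \Gamma=\min\big\{\ln d,\ \sqrt{\ln d\,\ln(1/\delta)}\big\},$$
with $\Gamma=\ln d$ when $\delta=0$.

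**High-probability regret for oblivious adversaries (Section 3).** We give an $(\varepsilon,\delta)$-DP algorithm whose regret is, with probability $1-\beta$,
$$O\Big(\sqrt{L^\star\Lambda}+\frac{\Lambda}{\varepsilon}\big(\ln(2+\varepsilon T)+\Gamma\big)\Big).$$
Only an absolute constant is hidden, and $L^\star$ need not be known. The first term is the usual non-private small-loss bound and does not involve $\varepsilon$.

**Lower bounds (Section 4).** For $\delta\le T^{-2}$ and $\beta$ below a small constant, the worst case of this bound is optimal up to constants whenever $\Lambda=O(\ln d)$. For pure DP with $d\ge T$, it remains optimal within a factor $O(\log\log(1/\beta))$ as long as $\Lambda\le d^{1/16}$.

**Limited adaptivity (Section 5).** The tail bound extends to adversaries that receive $b$ bits of feedback about the learner's choices, with $\Lambda$ replaced by $\Lambda+b$.

| | Privacy | Regret | Guarantee |
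|---|---|---|---|
| [AFKT23a] | pure | $O(\sqrt T\log d/\varepsilon)$ | expectation |
| [AKLT24] | approximate | $\widetilde O(\sqrt T+T^{1/3}/\varepsilon^{2/3})$ | expectation |
| [LY26] | pure | $\widetilde O(\sqrt{L^\star/\varepsilon}+1/\varepsilon)$ | expectation |
| [AFKKST26] | pure | $\widetilde O(\sqrt T+1/\varepsilon)$ | expectation |
| [AFKT23b] | pure | $\widetilde O(L^\star+1/\varepsilon)$ | probability $1-\beta$ |
| **This work** | both | $O\big(\sqrt{L^\star\Lambda}+\Lambda(\ln(2+\varepsilon T)+\Gamma)/\varepsilon\big)$ | probability $1-\beta$ |

*Table 1. Upper bounds against oblivious adversaries. The notation $\widetilde O$ hides polylogarithmic factors.*

Our constants are far too large for practical use. We also do not determine the exact dependence on $\beta$ when $\Lambda\gg\ln d$.

### 1.2 Related work

The closest work is [AFKKST26]. It samples a baseline from the multiplicative weights distribution, joins rising experts at random thresholds, and lets the resulting profit pay for further samples. Our epochs follow the same principle. Small pools of experts were used earlier in memory-bounded learning [PZ23]. The algorithm of [AFKKST26] uses polylogarithmically many experts per epoch and tracks them with the binary tree mechanism. We use constantly many, discount old losses, and replace the tree mechanism by the process of Section 3.1.

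That process uses the correlated sampling rule of the shrinking dartboard [GVW10], first made private in [AFKT23a], on a different state space. Tail bounds for non-private algorithms with few switches were studied in [AT18]. Our clocks are a marked form of the sparse vector technique with Gumbel noise; see [Dur23]. Biasing an estimate to obtain a tail bound is familiar from Exp3.P [ACFS02]. Batching appears in [AFKT23a], and private doubling in [LY26].

Mistake lower bounds that grow with $\log T$ were proved in [CLNSS24, LWY24]. We use a dyadic instance in the spirit of the former and a direct sum as in the latter. We also use fingerprinting with a beta prior [SU17] and repetition of records [SU16]. Random elimination of experts appears in [AFKKST26]. Eliminating the expert just played is the idea behind the adaptive lower bound of [AFKT23a].

## 2 Problem setting and preliminaries

We assume $T,d\ge2$, $0<\varepsilon\le1$, $0\le\delta\le1/2$ and $0<\beta\le1/2$. The letters $c$ and $C$ denote positive absolute constants. We use the privacy notion of [AFKT23a].

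**Definition 1.** Let the losses be generated as $\ell_t=\ell(\cdot\,;z_t,x_1,\dots,x_{t-1})$ from data $z_1,\dots,z_T$. An algorithm is $(\varepsilon,\delta)$-DP if, for every map $\ell$ and every two data sequences differing in one entry, the corresponding laws $P,P'$ of $(x_1,\dots,x_T)$ satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.

We speak of *$\Delta$-neighbors* when changing the entry changes each loss value by at most $\Delta$. Our lower bounds use privacy only for fixed loss sequences, through group privacy [DR14]: if two sequences differ in at most $h$ rounds, then
$$P(E)\le e^{h\varepsilon}\big(P'(E)+T\delta\big).\tag{1}$$

**Transcripts.** A transcript lists the outcomes of all the algorithm's random choices. Fixing it fixes the plays, so neighboring data then yield loss sequences that differ in one round. The probability of a transcript is a product of one factor per component of the algorithm. Each factor is computed as if that component's input had been fixed in advance.

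A positive quantity *moves by at most $a$* if its logarithm changes by at most $a$. Sums and integrals of such quantities also move by at most $a$.

**Clocks.** After round $t$, a clock receives positive weights $w_t(j)$, indexed by a finite set of marks. Let $W_t=1+\sum_{u\le t}\sum_jw_u(j)$. If the clock has not yet rung, it rings with mark $j$ with probability $w_t(j)/W_t$.

**Lemma 1.** The ringing time $\tau$ satisfies
$$\Pr[\tau>t]=\frac1{W_t},\qquad \Pr[\tau=t,\ \text{mark }j]=\frac{w_t(j)}{W_{t-1}W_t}\le w_t(j).$$
If all weights move by at most $a$, these probabilities move by at most $3a$.

*Proof.* The clock stays silent in round $u$ with probability $W_{u-1}/W_u$, and the product telescopes. ∎

## 3 Private algorithms with high-probability regret

Our aim is to bound an exponential moment of the regret. We first treat two experts. We then reduce $d$ experts to a constant number at a time. The construction uses three rates:
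$$\eta,\qquad \theta=10^6\eta,\qquad \alpha=10^5\,\theta\ln T,\qquad\text{where }\alpha\le1.\tag{2}$$

### 3.1 Two experts using a dartboard of starting times

Consider betting signs $b_0,b_1,\dots$ on increments $g_1,g_2,\dots\in[-1,1]$. Write
$$y_t=\sum_{u\le t}g_u,\qquad G_t=\sum_{u\le t}b_{u-1}g_u,\qquad P_t=\prod_{u\le t}\cosh(\theta g_u).$$
Fresh uniform signs give $\mathbb E e^{-\theta G_t}=P_t$. A single uniform sign, held forever, gives $\cosh(\theta y_t)$. We construct a private process that attains a combination of the two with a *negative* coefficient on the second. It therefore profits from a net movement in either direction, and intermediate oscillations cost only through $P_t$.

Let $\kappa=\theta/\alpha$ and $\varphi(u)=\int_0^u\min\{1,2x\}\,dx$. For $\sigma\in\{\pm1\}$ and $0\le s\le t$, put
$$\rho_t^\sigma=\frac{e^{-\theta\sigma g_t}}{\cosh(\theta g_t)},\qquad V_t^\sigma=\prod_{u=1}^t\rho_u^\sigma,\qquad Q_{s,t}^\sigma=\Big(\sum_{u=s}^t(V_u^\sigma)^{1/\kappa}\Big)^{-\kappa}.$$
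At time $t$ the dartboard has a cell $(s,\sigma)$ for each $s\le t$ and each sign. The areas are
$$A_t(0,\sigma)=\varphi(Q^\sigma_{0,t}),\qquad A_t(s,\sigma)=V_s^\sigma\big(Q^\sigma_{s,t}-Q^\sigma_{s-1,t}\big)\quad(1\le s\le t).$$
They are positive and decrease with $t$, as shown in Appendix A.1.

> **Algorithm 1: Dartboard of starting times**
> 1. Place the dart in $(0,+1)$ or $(0,-1)$ uniformly.
> 2. On seeing $g_t$, leave it in its cell $(s,\sigma)$ with probability $A_t(s,\sigma)/A_{t-1}(s,\sigma)$. Otherwise move it to $(t,\sigma')$, with probability proportional to $A_t(t,\sigma')$.
> 3. At each time $t\ge0$, output the sign $b_t$ of its cell.

**Lemma 2.** For every fixed input and $t\le T$, we have $\mathbb Ee^{-\theta G_t}\le\frac43P_t$. If also $\theta\max_{u\le t}|y_u|\le1/2$, then
$$\mathbb Ee^{-\theta G_t}\le\tfrac43P_t-\tfrac13\cosh(\theta y_t).$$
On any input, changing one increment by at most $2\Delta$ moves the probability of each trajectory by at most $80\alpha\Delta$.

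To handle an unbounded lead, we run multiplicative weights over blocks in which the lead changes by about $M=1/(4\theta)$. The weights are pulled slightly toward uniform, which absorbs the errors in the block totals. The dart's profit pays for this pull. Call the experts $\pm1$, and set $g_t=\ell_t(-1)-\ell_t(+1)$ and $\zeta=10^{-3}$.

> **Algorithm 2: Two experts**
>
> Set $z=0$. Repeat the following block, counting time from its start.
> 1. Set $q_\sigma=1/(1+e^{-\sigma z})$ and $v=q_+q_-$.
> 2. Start Algorithm 1, and an independent clock with weights $w_t(\sigma)=e^{\alpha(\sigma y_t-M)}$.
> 3. In round $t$, use fresh randomness to play $\sigma$ with probability $q_\sigma+\sigma vb_{t-1}/2$.
> 4. When the clock rings with mark $\sigma$, set $z\leftarrow z+\zeta\big(\sigma+\zeta(q_--q_+)\big)$ and end the block.

**Lemma 3.** On every fixed sequence of at most $T$ losses, Algorithm 2 satisfies
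$$\mathbb E\exp\big(\theta(e^{-4\theta}L_{\rm alg}-L^\star)\big)\le e^{174}.$$
Between $\Delta$-neighbors, each transcript probability moves by at most $86\alpha\Delta$.

Both lemmas are proved in Appendix A.

### 3.2 Many experts using discounted weights

The algorithm runs in epochs. Each epoch draws a constant number of *paths*, meaning sequences of experts, using a distribution $p$. The best path outperforms the exponential mixture under $p$. We spend this surplus on discounting old losses, so that one loss function effectively influences only $O(\ln d)$ epochs.

Count time from the start of the epoch, and let $L_t(x)$ be the cumulative loss of $x$. Put $\omega=\alpha/\eta$. For an *anchor* $a\in[d]$ and an offset $h\in\{0,5\}$, define
$$r_t^a(x)=\eta\big(L_t(a)-L_t(x)\big),\qquad m_t^{a,h}(x)=\Big(1+\sum_{u=1}^te^{\omega(r_u^a(x)-h)}\Big)^{1/\omega}.$$
An *$(a,h)$-clock* has marks $x\in[d]$ and weights $p(x)\big(m_t^{a,h}(x)-m_{t-1}^{a,h}(x)\big)$. Its total $W_t$ equals
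$$U_t^{a,h}=\sum_xp(x)\,m_t^{a,h}(x).$$

A *trade on $a$* is the following path. It follows $a$ until its own $(a,0)$-clock rings, say after round $s$ with mark $x$. It then follows $x$ until an exit clock, with weights $e^{\omega(r_t^a(x)-r_s^a(x)-1)}$ for $t>s$, rings. After that it follows $a$ again.

> **Algorithm 3: Discounted weights**
>
> Set $k=10^5$ and $\gamma=1/(20\ln d)$, and let $p$ be uniform. Repeat the following epoch.
> 1. Draw $a_0,\dots,a_k$ independently from $p$. Start $k$ independent $(a_0,5)$-clocks.
> 2. For $1\le i\le k$, form a *team* from the constant path $a_i$ and $30000k$ independent trades on $a_i$. The *pool* consists of the teams and the constant path $a_0$.
> 3. Put the pool on the leaves of a complete binary tree of depth $50$, filling spare leaves with $a_0$. Each inner node runs a fresh copy of Algorithm 2 on its children's recommendations. Play the root's recommendation.
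> 4. When the first $(a_0,5)$-clock rings, at time $\tau$, set $p(x)\propto\big(p(x)e^{-\eta L_\tau(x)}\big)^{1-\gamma}$ and end the epoch.

**Lemma 4.** Fix $p$ and the losses of the remaining $n\le T$ rounds. Let $\nu=\min\{\tau,n\}$, and let $\widehat L$ be the least loss of a pool path through round $\nu$. Then $Z=\sum_xp(x)e^{\eta(\widehat L-L_\nu(x))}$ satisfies
$$\mathbb EZ\le1.01,\qquad \mathbb E\big[Z\,\mathbf 1\{\tau\le n\}\big]\le0.93.$$

Thus every completed epoch contracts the exponential moment. This yields the following guarantee. The proofs are in Appendix B.

**Theorem 1.** There is an absolute constant $C_0$ such that, for $0<\eta\le1/(C_0\ln T)$ and every fixed sequence of at most $T$ losses, Algorithm 3 satisfies
$$\mathbb E\exp\big(\eta(e^{-C_0\eta}L_{\rm alg}-L^\star)\big)\le103\,d.$$
It is $(\varepsilon,\delta)$-DP for $\Delta$-neighbors whenever $C_0\Delta\eta(\ln T+\Gamma)\le\varepsilon$.

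### 3.3 Batching and tuning

Batching replaces $\ln T$ by $\ln(2+\varepsilon T)$, and a private doubling scheme tunes $\eta$ to $L^\star$. Appendix B.3 carries out both steps and proves our main result.

**Theorem 2.** For all $T,d,\varepsilon,\delta,\beta$ as in Section 2, there is an $(\varepsilon,\delta)$-DP algorithm such that, against every oblivious adversary, with probability at least $1-\beta$,
$$\mathrm{Reg}_T\le C\Big(\sqrt{L^\star\Lambda}+\frac\Lambda\varepsilon\big(\ln(2+\varepsilon T)+\Gamma\big)\Big).$$
The same bound holds for the expected regret.

For $\delta=0$, the second term is $O\big(\ln(d/\beta)\ln(d+\varepsilon T)/\varepsilon\big)$.

## 4 Lower bounds

We first show that each term in Theorem 2 is needed already at constant confidence. Put
$$\mathcal R=\min\Big\{T,\ \sqrt{T\ln d}+\frac{\ln d}\varepsilon\big(\ln(2+\varepsilon T)+\Gamma\big)\Big\}.$$

**Theorem 3.** There is an absolute constant $c_0\in(0,1/2)$ with the following property. If $\delta\le T^{-2}$, then every $(\varepsilon,\delta)$-DP algorithm has a fixed loss sequence on which $\Pr[\mathrm{Reg}_T\ge c_0\mathcal R]\ge c_0$.

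The proof is in Appendix C.1. For the term $\ln(2+\varepsilon T)$, a weak signal begins at a random time and is spread evenly over all time scales. For the term $\Gamma$, experts expire at random, so the learner must select about $\ln d$ different good experts from the same records.

Theorems 2 and 3, with the trivial bound $\mathrm{Reg}_T\le T$, give the following.

**Corollary 1.** Fix $K\ge1$. For $\delta\le T^{-2}$ and $c_0d^{-K}\le\beta<c_0$, the least regret that an $(\varepsilon,\delta)$-DP algorithm can guarantee with probability $1-\beta$ against oblivious adversaries is $\Theta_K(\mathcal R)$.

For smaller $\beta$, one might hope to pay only an additive $\ln(1/\beta)/\varepsilon$. The next theorem, proved in Appendix C.2, rules this out for pure DP.

**Theorem 4.** Let $d$ be sufficiently large, $\beta\le1/d$ and $\Lambda\le d^{1/16}$. Every $\varepsilon$-DP algorithm has a fixed loss sequence on which, with probability greater than $\beta$,
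$$\mathrm{Reg}_T\ge c\min\Big\{T,\ \sqrt{T\Lambda}+\frac{\Lambda\ln d}{\varepsilon\ln(\Lambda/\ln d)}\Big\}.$$

## 5 Implications for limited adaptivity

Call an adaptive adversary *$b$-bit* if, once its own coins are fixed, it can produce at most $2^b$ loss sequences. An example is an adversary that asks $b$ yes-or-no questions about past plays, choosing each question and its time from the earlier answers.

**Corollary 2.** There is an $(\varepsilon,\delta)$-DP algorithm such that, against every $b$-bit adversary, the bound of Theorem 2 holds with probability $1-\beta$, with $\Lambda+b$ in place of $\Lambda$. With $\Lambda+b+\ln T$ in place of $\Lambda$, it holds for all prefixes of the game simultaneously.

*Proof.* Fix the adversary's coins. Apply Theorem 2 with failure probability $2^{-b}\beta$ to each possible sequence, using the same coins for the learner. With probability $1-\beta$ the bound holds for all of them. The interaction coincides with the run on the realized sequence, which proves the first claim. For the second, use failure probability $2^{-b}\beta/T$ and include every prefix padded with zero losses. ∎

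## References

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[AFKKST26] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113.

[AFKT23a] H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: Separations and faster rates. COLT 2023. arXiv:2210.13537.

[AFKT23b] H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. ICML 2023. arXiv:2302.14154.

[AKLT24] H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. arXiv:2406.03620.

[AT18] J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT 2018.

[CLNSS24] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.

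[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[Dur23] D. Durfee. Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177.

[GVW10] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT 2010.

[LWY24] B. Li, W. Wang, P. Ye. The limits of differential privacy in online learning. arXiv:2411.05483.

[LY26] B. Li, P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575.

[PZ23] B. Peng, F. Zhang. Online prediction in sub-linear space. SODA 2023.

[SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality* 7(2).

[SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

## A Proofs for Section 3.1

### A.1 Proof of Lemma 2

Fix $\sigma$, and write $w_u=(V_u^\sigma)^{1/\kappa}$ and $S_{s,t}=w_s+\dots+w_t$. For $s\ge1$,
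$$\begin{aligned}
A_t(s,\sigma)&=\kappa\,w_s^\kappa w_{s-1}\int_0^1(xw_{s-1}+S_{s,t})^{-1-\kappa}dx,\\
(A_{t-1}-A_t)(s,\sigma)&=\kappa(1+\kappa)\,w_s^\kappa w_{s-1}w_t\int_0^1\!\!\int_0^1(xw_{s-1}+S_{s,t-1}+x'w_t)^{-2-\kappa}dx\,dx',\\
(A_{t-1}-A_t)(0,\sigma)&=\kappa\,w_t\int_0^1\varphi'\big((S_{0,t-1}+xw_t)^{-\kappa}\big)(S_{0,t-1}+xw_t)^{-1-\kappa}dx.
\end{aligned}\tag{3}$$
So the areas are positive and strictly decreasing, and the algorithm is well defined.

**Exponential moment.** Let $Y_t=\prod_{u\le t}\rho_u^{b_{u-1}}=e^{-\theta G_t}/P_t$, and put
$$\mu_t(s,\sigma)=\tfrac32\,\mathbb E\big[Y_t\,\mathbf 1\{\text{the dart is in }(s,\sigma)\text{ at time }t\}\big].$$
We show by induction that
$$\mu_t(s,\sigma)\le A_t(s,\sigma)\,V_t^\sigma/V_s^\sigma.\tag{4}$$
At $t=0$ both sides equal $3/4$. For $s<t$, step $t$ multiplies both sides by $\rho_t^\sigma A_t(s,\sigma)/A_{t-1}(s,\sigma)$.

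For the new cells, the induction hypothesis and $\varphi'\le1$ give
$$\begin{aligned}
\sum_\sigma\mu_t(t,\sigma)&\le\sum_\sigma\sum_{s<t}\frac{V_t^\sigma}{V_s^\sigma}(A_{t-1}-A_t)(s,\sigma)
\le\sum_\sigma V_t^\sigma\big(Q^\sigma_{t-1,t-1}-Q^\sigma_{t-1,t}\big)\\
&=\sum_\sigma\big(\rho_t^\sigma-V_t^\sigma Q^\sigma_{t-1,t}\big)=\sum_\sigma A_t(t,\sigma).
\end{aligned}$$
The second inequality telescopes over $s$. The equalities use $Q^\sigma_{u,u}=1/V_u^\sigma$ and $\rho_t^++\rho_t^-=2$. The arriving mass is split in proportion to $A_t(t,\sigma)$, so (4) holds for $s=t$ too.

Summing (4) over all cells and telescoping again,
$$\tfrac32\,\mathbb EY_t\le2-\sum_\sigma V_t^\sigma\big(Q^\sigma_{0,t}-\varphi(Q^\sigma_{0,t})\big).$$
Since $\varphi(u)\le u$, the first bound follows. If $\theta\max_{u\le t}|y_u|\le1/2$, then $Q^\sigma_{0,t}\ge(T+1)^{-\kappa}e^{-1/2}\ge1/2$. In this range $u-\varphi(u)=1/4$. Also $V_t^++V_t^-=2\cosh(\theta y_t)/P_t$, which gives the second bound.

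**Privacy.** The probability of a trajectory through time $n$ is a product over the cells it visits. A cell $(s,\sigma)$ that is left at time $t$ contributes
$$\frac{(A_{t-1}-A_t)(s,\sigma)}{A_s(s,+1)+A_s(s,-1)}.$$
The last cell contributes the same expression with numerator $A_n(s,\sigma)$; for that cell put $t=n$.

For $s\ge1$, the expressions in (3) are unchanged when all $w_u$ are scaled by a common factor. Hence every cell's contribution depends only on increments with index in $[s,t]$. One increment therefore affects at most two contributions.

The derivative of $\ln\rho_u^\sigma$ in $g_u$ is at most $2\theta$ in absolute value. So each $w_u$ moves by at most $a=4\alpha\Delta$. Use (3), $\kappa\le1$, $u\varphi'(u)\le2\varphi(u)$, and the fact that $\varphi'$ moves no more than its argument. Areas then move by at most $4a$, and their differences by at most $6a$. The two contributions together move by at most $20a$. ∎

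### A.2 Proof of Lemma 3

**Privacy.** Given the transcript, the values of $z$ and the play probabilities are fixed. Only the dart and the clock of one block see the changed loss. By Lemmas 2 and 1, their factors move by at most $80\alpha\Delta$ and $6\alpha\Delta$.

**Clock error.** Condition on the past at the start of a block. Let $\nu$ be its length, and write $y=y_\nu$ and $G=G_\nu$. Define
$$\xi=\max\Big\{0,\ \max_{t\le\nu}|y_t|-M,\ M-\sigma y\Big\},$$
where $\sigma$ is the mark. The last entry is omitted if the sequence ends before the clock rings.

By Lemma 1, the last entry exceeds $u\ge0$ with probability at most $2Te^{-\alpha u}$. For the middle entry, let $t$ be the first time with $|y_t|>M+u$. Then $|y_{t-1}|>M+u-1$, so the block reaches round $t$ with probability at most $e^{-\alpha(u-1)}$. Thus
$$\Pr[\xi>u]\le(2T+3)e^{-\alpha u}\le T^3e^{-\alpha u}.$$
So $\alpha\xi$ is stochastically dominated by $3\ln T$ plus a standard exponential variable. As $\alpha M=25000\ln T$,
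$$\mathbb Ee^{\xi/M}\le\frac{e^{3/25000}}{1-1/(25000\ln T)}\le e^{\zeta/4}.\tag{5}$$

**One block.** By symmetry, assume that $+1$ is the best expert overall. Write $r=q_-$, so that $v\le r\le1$. Let $\bar\ell_t$ be the mean loss under the play probabilities. Each expert has probability at least $v/2$, so
$$\bar\ell_t\ge\tfrac v2g_t^2,\qquad \sum_{t\le\nu}\big(\bar\ell_t-\ell_t(+1)\big)=ry-\tfrac v2G.$$
Let $\Psi(z)=(M/\zeta)\ln(1+e^{-z})$, and let $z'$ be the state after the block. Define
$$D=\theta\Big(ry-\tfrac v2G+\Psi(z')-\Psi(z)\Big)-\theta^2\sum_{t\le\nu}\bar\ell_t,\qquad H=-\theta G-\theta^2\sum_{t\le\nu}g_t^2.$$

Suppose first that the clock rings. We have $\Psi'(z)=-Mr/\zeta$ and $|z'-z|\le2\zeta$, and $\Psi''\le e^{2\zeta}Mv/\zeta$ between $z$ and $z'$. Since $r(q_--q_+)=r-2v$, Taylor's theorem gives
$$\Psi(z')-\Psi(z)\le-Mr\sigma-\zeta Mr+5\zeta Mv.$$
Also $y\le\sigma M+\xi$. Therefore
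$$D\le\tfrac r4(\xi/M-\zeta)+\tfrac54\zeta v+\tfrac v2H.\tag{6}$$

The dart is independent of the clock, and $P_\nu^2\le\exp(\theta^2\sum_{t\le\nu} g_t^2)$. If $\xi\le M/2$, then $\theta\max_t|y_t|\le3/8$ and $\theta|y|\ge1/8$. Lemma 2 then gives
$$\mathbb E[e^{-\theta G}\mid\text{clock}]\le1-\tfrac1{384}+\tfrac43(P_\nu-1)\le\big(1-\tfrac1{384}\big)P_\nu^2.$$
If $\xi>M/2$, it gives $\mathbb E[e^H\mid\text{clock}]\le4/3$. In both cases $\mathbb E[e^H\mid\text{clock}]\le e^{\xi/M-1/384}$.

Apply Jensen's inequality with exponent $v/2$ in (6). Since $5\zeta/4\le1/768$ and $v\le r$, we get
$$\mathbb E[e^D\mid\text{clock}]\le e^{r(\xi/M-\zeta/4)}.\tag{7}$$

If the clock does not ring, then $z'=z$ and $D\le\frac r4(1+\xi/M)+\frac v2H$, with $\mathbb E[e^H\mid\text{clock}]\le4/3$. So (7) holds with $D-\frac12$ in place of $D$. By (5) and Jensen's inequality, the right side of (7) has mean at most $1$.

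**All blocks.** At most one block ends without a ring. Successive conditioning gives $\mathbb E\exp(\sum_{\rm blocks}D)\le e^{1/2}$. Since $\Psi\ge0$ and $\theta\Psi(0)=250\ln2$,
$$\mathbb E\exp\Big(\theta(1-\theta)\sum_t\bar\ell_t-\theta L^\star\Big)\le e^{174}.$$
Given all darts and clocks, the plays are independent, and $\mathbb Ee^{\theta'\ell_t(x_t)}\le\exp\big((e^{\theta'}-1)\bar\ell_t\big)$. For $\theta'=\theta e^{-4\theta}$ we have $e^{\theta'}-1\le\theta e^{-3\theta}\le\theta(1-\theta)$. The lemma follows. ∎

## B Proofs for Sections 3.2 and 3.3

### B.1 Proof of Lemma 4

For the analysis, let every team run for all $n$ rounds. The teams are then i.i.d. and independent of $(a_0,\tau)$. A trade *wins by time $t$* if it exits at some $u\le t$ with $r_u^a(x)-r_s^a(x)\ge1/2$. From then on, its loss is at least $1/(2\eta)$ below that of its anchor. A team wins if one of its trades does.

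**Step 1: one trade.** Fix the anchor and drop it from the notation. Put
$$R_t(x)=\max_{0\le u\le t}r_u(x),\qquad N_t=\sum_xp(x)\big(e^{R_t(x)-3}-1\big)_+.$$
We claim that
$$\Pr[\text{a trade wins by time }t]\ge\min\{1,N_t\}/30000.\tag{8}$$

The quantity $1+N_t$ starts at $1$, is nondecreasing, and grows by a factor at most $e^\eta$ per round. If $N_t\ge1$, replace $t$ by the first time this happens. We may thus assume $N_t\le2$.

Since $(T+1)^{1/\omega}\le2$, we have $e^{R_s}\le m_s^0\le2e^{R_s}$. Hence $m_{s+1}^0\le e\,m_s^0$ and $U_t^0\le2e^3(1+N_t)\le6e^3$.

Take $x$ with $R_t(x)>3$. Let $s(x)$ be the last $s\le t$ with $m_s^0(x)\le e^{R_t(x)-2}$. Then $s(x)<t$, so $m^0_{s(x)}(x)\ge e^{R_t(x)-3}$. By Lemma 1, the trade enters $x$ at some time $s\le s(x)$ with probability at least
$$p(x)\big(e^{R_t(x)-3}-1\big)/(36e^6).$$

In that case $R_s(x)\le R_t(x)-2$, so $r_u(x)-r_s(x)\ge2$ for some $u\in(s,t]$. The exit clock stays silent through $u$ with probability at most $e^{-\omega}$. It rings at a profit below $1/2$ with probability at most $Te^{-\omega/2}$. So the trade wins with conditional probability at least $1/2$. Summing over $x$ and using $72e^6<30000$ proves (8).

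**Step 2: a team against the stopping rule.** If $R_t(x)\le4$, then $m_t^5(x)\le1+Te^{-\omega}$. Otherwise $m_t^5(x)\le2e^{R_t(x)-4}\le e^{R_t(x)-3}$. Thus $U_t^5\le1+N_t+Te^{-\omega}$, and
$$\Pr[\tau\le t\mid a_0=a]=1-(U_t^5)^{-k}\le\min\{1,kN_t\}+10^{-3}.$$
By (8), a team with anchor $a$ wins by time $t$ with probability at least $1-e^{-k\min\{1,N_t\}}\ge\frac12\min\{1,kN_t\}$. Averaging over $a\sim p$,
$$\Pr[\text{a team wins by time }t]\ge\tfrac12\Pr[\tau\le t]-10^{-3}.\tag{9}$$

**Step 3: an extra team.** Draw one more independent team, with anchor $a$, and put $X=e^{\eta(\widehat L-L_\nu(a))}$. Averaging $X$ over the extra team gives $Z$. Let $F$ be the event that this team wins by time $\nu$. Let $B$ be the event that its best path at time $\nu$ is strictly better than every path of the $k$ real teams. By symmetry, $\Pr[B]\le1/(k+1)$.

Outside $B$ we have $X\le e^{-\mathbf 1_F/2}\le1-\frac13\mathbf 1_F$. Since the pool contains $a_0$, we always have $X\le e^{r_\nu^{a_0}(a)}\le e^6m_{\nu-1}^{a_0,5}(a)$. Hence
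$$X\le1-\tfrac13\mathbf 1_F+e^6\mathbf 1_B+e^6\big(m_{\nu-1}^{a_0,5}(a)-1\big).$$

For $u\ge1$, the event $U_{\nu-1}^{a_0,5}>u$ requires all $k$ clocks to stay silent through the first time $U^{a_0,5}$ exceeds $u$. This has probability at most $u^{-k}$. So $\mathbb EU_{\nu-1}^{a_0,5}\le1+1/(k-1)$. The last two terms in the bound on $X$ are nonnegative and have total mean at most $0.009$. This gives $\mathbb EZ\le1.01$.

Let $\pi=\Pr[\tau\le n]$, and let $\tau'$ be an independent copy of $\tau$. By (9),
$$\Pr[F,\ \tau\le n]\ge\tfrac12\Pr[\tau'\le\tau\le n]-10^{-3}\ge\pi^2/4-10^{-3}.$$
Therefore $\mathbb E[Z\mathbf 1\{\tau\le n\}]\le\pi-\pi^2/12+0.01\le0.93$. ∎

### B.2 Proof of Theorem 1

Take $C_0\ge10^{11}$, so that $\alpha\le1$ in (2).

**Exponential moment.** In one epoch, condition on the pool and on $\nu$. Both are independent of the coins used in the tree. Let $K_0=\widehat L$ be the loss of the best leaf, and $K_1,\dots,K_{50}$ the losses of its ancestors. With $\varrho=e^{-200\theta}$,
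$$\varrho K_{50}-K_0=\sum_{i=1}^{50}e^{-4\theta(i-1)}\big(e^{-4\theta}K_i-K_{i-1}\big).$$
Given the lower levels, each node faces a fixed loss sequence. Apply Lemma 3 from the root down, using Jensen's inequality with exponents at most $\eta/\theta=10^{-6}$. This gives
$$\mathbb E\big[e^{\eta(\varrho K_{50}-\widehat L)}\mid\text{pool},\nu\big]\le e^{50\cdot174\cdot10^{-6}}\le1.01.$$
For epoch $j$, let $S_j=\sum_xp(x)e^{-\eta L_\nu(x)}$ and $Z_j=S_je^{\eta\varrho K_{50}}$. By Lemma 4, conditionally on the earlier epochs,
$$\mathbb EZ_j\le1.03,\qquad \mathbb E\big[Z_j\mathbf 1\{\text{epoch }j\text{ ends with a ring}\}\big]\le0.94.$$

Let $\tilde p(x)=p(x)e^{-\eta L_\nu(x)}/S_j$. Since $\sum_x\tilde p(x)^{1-\gamma}\le d^\gamma=e^{1/20}$, the next distribution is pointwise at least $e^{-1/20}\tilde p$. Suppose there are $J$ epochs. The best expert starts with mass $1/d$ and ends with mass at most $1$, so
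$$e^{-\eta L^\star}\le d\,e^{(J-1)/20}\prod_{j\le J}S_j.$$
Multiply by $e^{\eta\varrho L_{\rm alg}}$ and split according to the value of $J$. The first $J-1$ epochs end with a ring, so
$$\mathbb Ee^{\eta(\varrho L_{\rm alg}-L^\star)}\le1.03\,d\sum_{i\ge0}\big(0.94\,e^{1/20}\big)^i\le103\,d.$$
Finally, $\varrho\ge e^{-C_0\eta}$.

**Privacy.** Fix a transcript. Give index $0$ to the epoch containing the changed round, and let $X_i$ be the log-likelihood ratio contributed by epoch $i$. Earlier epochs contribute nothing. Each epoch has a constant number of components.

In epoch $0$, the distribution $p$ is unchanged, and each $\omega r_t^a(x)$ changes by at most $2\alpha\Delta$. With $f_t=e^{\omega(r_t^a(x)-h)}$,
$$m_t-m_{t-1}=\frac{f_t}\omega\int_0^1\big(m_{t-1}^\omega+uf_t\big)^{1/\omega-1}du.$$
So all pool and stopping clocks have weights that move by at most $4\alpha\Delta$. Lemmas 1 and 3 give $|X_0|\le C\Delta\eta\ln T$.

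Epoch $i\ge1$ depends on the changed loss only through $p$, which moves by at most $2\eta\Delta(1-\gamma)^i$. Only the anchors and the $(a,h)$-clocks use $p$, and the clock weights are linear in it. Hence $|X_i|\le\varepsilon_i:=C\Delta\eta(1-\gamma)^i$. We have
$$\sum_{i\ge1}\varepsilon_i=O(\Delta\eta\ln d),\qquad \Sigma:=\sum_{i\ge1}\varepsilon_i^2=O(\Delta^2\eta^2\ln d).$$
The first estimate proves the claim when $\Gamma=\ln d$.

Otherwise, note that $e^{-X_i}$ is a product of one-step likelihood ratios, so its conditional mean is $1$. Hoeffding's lemma gives $\mathbb E[X_i\mid\text{past}]\le\varepsilon_i^2/2$. By Azuma's inequality, with probability at least $1-\delta$,
$$\sum_{i\ge1}X_i\le\Sigma/2+\sqrt{2\Sigma\ln(1/\delta)}.$$
For large $C_0$, the total log-likelihood ratio thus exceeds $\varepsilon$ with probability at most $\delta$. This implies $(\varepsilon,\delta)$-DP. ∎

This bound on $\sum_iX_i$ remains valid if other random choices are interleaved and the run is cut off at a stopping time. Indeed, the pointwise bounds hold for every prefix, and stopped products of likelihood ratios still have mean $1$.

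### B.3 Proof of Theorem 2

If $\varepsilon T\le2$, the claim follows from $\mathrm{Reg}_T\le T$. Otherwise let $B=\max\{1,\lfloor1/(\varepsilon^2T)\rfloor\}$. Group the rounds into $T'=\lceil T/B\rceil$ batches, padding with zeros. Play one expert per batch and use the average loss of the batch. Neighbors become $\Delta$-neighbors with $\Delta=1/B$, and regret is divided by $B$. Moreover,
$$\varepsilon':=B\varepsilon\le1,\qquad 2\le T'\le2(\varepsilon T)^2+1.$$

Run the batched game in phases $i=0,1,\dots$, with
$$\eta_i=\frac{2^{-i}\varepsilon'}{2C_0(\ln T'+\Gamma)},\qquad H_i=\Lambda/\eta_i^2.$$
Phase $i$ runs a fresh copy of Algorithm 3 with rate $\eta_i$ and horizon $T'$. It ends when a clock with weights $e^{\varepsilon'(f_t-H_i)/6}$ rings, where $f_t$ is the least loss of an expert in the phase so far.

**Privacy.** Only one phase sees the changed loss. Its clock contributes at most $\varepsilon/2$ to the log-likelihood ratio. By Appendix B.2, its learner contributes at most $\varepsilon/2$, except with probability $\delta$.

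**Regret.** Let $I$ be the last phase and $L_i^\star$ the best loss in phase $i$. By Lemma 1, except with probability
$$T'(T'+1)e^{-\varepsilon'H_0/12}\le\beta/(2T'),$$
we have $L_i^\star\le2H_i$ for all $i\le I$ and $L_i^\star\ge H_i/2$ for all $i<I$. Condition on such phases. They are independent of the learners' coins.

Apply Markov's inequality to Theorem 1 in phase $i$, with failure probability $2^{-(I-i+2)}\beta$. These probabilities sum to at most $\beta/2$. Outside these failures, the loss in phase $i$ is at most
$$e^{C_0\eta_i}\Big(L_i^\star+\frac{\Lambda+I-i+7}{\eta_i}\Big)=L_i^\star+O\Big(\frac{\Lambda+I-i}{\eta_i}\Big).$$
Since $\sum_iL_i^\star\le L^\star/B$, the batched regret is $O(\Lambda/\eta_I)$. If $I\ge1$, then $L^\star/B\ge H_I/8$, so $\Lambda/\eta_I\le\sqrt{8\Lambda L^\star/B}$. In either case,
$$\mathrm{Reg}_T=O\Big(\sqrt{BL^\star\Lambda}+\Lambda(\ln T'+\Gamma)/\varepsilon\Big).$$
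If $B>1$, then $BL^\star\le\varepsilon^{-2}$, and the second term absorbs the first. This proves the tail bound.

For the expectation, use Jensen's inequality in place of Markov's. Clock failures add at most $B\le1/\varepsilon$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

Call a distribution over loss sequences *$r$-hard* if every $(\varepsilon,\delta)$-DP algorithm has $\mathbb E\,\mathrm{Reg}\ge cr$ and $\mathbb E\,\mathrm{Reg}^2\le Cr^2$ on it. By Cauchy–Schwarz, $\Pr[\mathrm{Reg}\ge cr/2]\ge c^2/(4C)$, and the same then holds for some fixed sequence. It suffices to give a hard distribution for each term of $\mathcal R$, truncated at $T$.

**Lemma 5.** For two experts and $n\le T$ rounds, there are $r$-hard distributions for $r=\sqrt n$ and for $r=\min\{n,\ln(2+\varepsilon n)/\varepsilon\}$.

*Proof.* Call the experts $\pm1$. For independent uniform signs $g_t$, give expert $x$ the loss $(1-xg_t)/2$. Then
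$$\mathrm{Reg}=\tfrac12\Big|\sum_tg_t\Big|-\tfrac12\sum_tx_tg_t.\tag{10}$$
Both sums are simple random walks, so this distribution is $\sqrt n$-hard. This also covers the second value of $r$ when $n\le100$.

Now let $n>100$, and draw a uniform sign $\sigma$. In an *active* round, expert $-\sigma$ has loss $1$. All other losses are zero. The regret lies between zero and the number of active rounds.

If $\varepsilon n$ is at most a large constant, activate the first $\min\{n,\lceil1/\varepsilon\rceil\}$ rounds. Comparing with the zero sequence through (1), each play is wrong with probability at least $e^{-2}/2-1/n\ge1/20$. This suffices.

Otherwise $D=\lfloor\log_2(n/\lceil1/\varepsilon\rceil)\rfloor$ is large. Let $I_0$ consist of the first $2^D\lceil1/\varepsilon\rceil$ rounds. Draw uniform signs $s_1,\dots,s_D$. Let $I_j$ be the left half of $I_{j-1}$ if $s_j=1$ and the right half otherwise, and let $J_j$ be the other half.

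Put $m=10^{-5}/\varepsilon$. Whenever $s_j=1$, activate each round of $J_j$ independently with probability $m/|J_j|$. The number of active rounds has mean at most $mD$ and second moment $O(m^2D^2)$.

Let $\bar x(I)$ be the average of $\sigma x_t$ over $I$. Given the signs, $x_t$ is independent of whether round $t$ is active. If $s_j=-1$, then $J_j$ precedes all active rounds, so $\mathbb E[\bar x(J_j)\mid s_1,\dots,s_D]=0$. Therefore
$$\mathbb E\,\mathrm{Reg}=\frac m2\Big(\frac D2-\mathbb E\sum_js_j\bar x(J_j)\Big).$$

Write the values of $\bar x$ on the left and right halves of $I_{j-1}$ as $a_j-h_j$ and $a_j+h_j$. Then $|a_j|+|h_j|\le1$ and $s_j\bar x(J_j)=s_ja_j+h_j$. Also,
$$\sum_j(h_j^2-2s_ja_jh_j)=\bar x(I_D)^2-\bar x(I_0)^2\le1.$$
Using $h_j\le\frac18+2h_j^2$, we get
$$\sum_js_j\bar x(J_j)\le\frac D8+2+Y,\qquad Y=\sum_js_ja_j(1+4h_j).$$
Each summand of $Y$ is at most $2$ in absolute value.

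If the algorithm is run on the zero sequence, its plays are independent of the signs. Given the plays and $\sigma$, the pair $(a_j,h_j)$ depends only on $s_1,\dots,s_{j-1}$. Azuma's inequality then bounds the probability of $Y>D/8$ by $e^{-D/512}$.

The true sequence has at most $100mD=D/(1000\varepsilon)$ active rounds with probability at least $0.99$. By (1) and $T\delta\le2^{-D}$,
$$\Pr[Y>D/8]\le0.01+e^{D/1000}\big(e^{-D/512}+2^{-D}\big)\le0.02.$$
Thus $\mathbb EY\le D/8+0.04D$, and $\mathbb E\,\mathrm{Reg}\ge mD/10$ for large $D$. ∎

**Direct sum.** Let $k=\min\{T,\lfloor\log_2d\rfloor\}$. Label the experts by vectors in $\{\pm1\}^k$, using every label. Concatenate $k$ independent instances of Lemma 5 with $n=\lfloor T/k\rfloor$, where instance $j$ depends on coordinate $j$. Leftover rounds have zero loss, here and below.

The regret is the sum of the $k$ regrets. Given the other instances, the plays in instance $j$ form a private two-expert algorithm. So we obtain hard distributions for
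$$\min\{T,\sqrt{T\ln d}\}\qquad\text{and}\qquad\min\Big\{T,\ \frac{\ln d}\varepsilon\ln\Big(2+\frac{\varepsilon T}{\ln d}\Big)\Big\}.$$
Since $\Gamma\ge c\sqrt{\ln d}$, we have $\ln(2+\varepsilon T)=O\big(\ln(2+\varepsilon T/\ln d)+\Gamma\big)$. It remains to treat $\min\{T,\Gamma\ln d/\varepsilon\}$. The bounds above already cover this if $d$ is bounded or $T\le\ln d$, so assume neither holds.

**Expiring experts.** Now set
$$k=\tfrac13\ln d,\quad u=\min\Big\{\frac k{10^4},\frac{\ln(1/\delta)}4\Big\},\quad n=\Big\lfloor\frac{k^{3/2}}{50\sqrt u}\Big\rfloor,\quad T_0=\min\Big\{T,\Big\lfloor\frac{nu}{8\varepsilon}\Big\rfloor\Big\}.$$
Then $T_0=\Theta(\min\{T,\Gamma\ln d/\varepsilon\})$. Because $k$ is large and $\delta\le T^{-2}\le k^{-2}$, we have $u\ge1$, $e^{-u}\le k^{-1/2}$ and $e^uT\delta\le k^{-1/2}$.

Independently for each expert $x$, draw:

- a bias $\mu_x\in[-1,1]$ with density proportional to $(1-\mu^2)^{k-1}$;
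- signs $Z_{1x},\dots,Z_{nx}$, independent with mean $\mu_x$;
- an independent exponential lifetime with mean $T_0/k$.

An expert is alive in round $t$ if its lifetime exceeds $t$. In round $t\le T_0$, draw a uniform row $i_t\in[n]$. Expert $x$ has gain $Z_{i_tx}$ if alive and $0$ otherwise. Its loss is $(1-\text{gain})/2$. Clearly $|\mathrm{Reg}|\le T_0$.

*The best expert.* We have $\Pr[\mu_x\ge1/2]\ge\frac18(7/16)^{k-1}\ge e^{-k}/8$, and an expert survives all $T_0$ rounds with probability $e^{-k}$. As $d=e^{3k}$, some expert has both properties with probability at least $0.9$. So the expected best gain is at least $(0.45-0.1)T_0=0.35T_0$.

*The learner.* Let $w_x$ be the fraction of the $T_0$ rounds in which $x$ is played while alive. Then $\|w\|_1\le1$. Lifetimes are memoryless, so
$$\mathbb E\|w\|_2^2\le\frac2{T_0^2}\sum_{s\le t}\Pr[x_s\text{ is alive in round }t]\le\frac2{T_0^2}\sum_{s\le t}e^{-k(t-s+1)/T_0}\le\frac2k.$$

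Fix a row $i$, and let $E_i$ be the event $\langle w,Z_i-\mu\rangle>2\sqrt u\,\|w\|_2$. Suppose the rounds using row $i$ are replaced by zero losses. Then $w$ is independent of $Z_i$ given $\mu$, and Hoeffding's inequality bounds the probability of $E_i$ by $e^{-2u}$.

Row $i$ is used more than $u/\varepsilon$ times with probability at most $(e/8)^{u/\varepsilon}\le e^{-u}$. So on the true sequence, (1) gives
$$\Pr[E_i]\le e^{-u}+e^u(e^{-2u}+T\delta)\le3/\sqrt k.$$
Hence
$$F_i:=\mathbb E\langle w,Z_i-\mu\rangle\le(2\sqrt{2u}+6)/\sqrt k\le9\sqrt{u/k}.$$

For any function $f$ of column $x$, differentiation and integration by parts give
$$\mathbb E\Big[f\sum_i(Z_{ix}-\mu_x)\Big]=\mathbb E\Big[(1-\mu_x^2)\frac{d}{d\mu_x}\mathbb E[f\mid\mu_x]\Big]=2k\,\mathbb E[\mu_xf].$$
Take $f=\mathbb E[w_x\mid Z_{1x},\dots,Z_{nx}]$ and sum over $x$. This shows $\sum_iF_i=2k\,\mathbb E\langle w,\mu\rangle$.

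The row $i_t$ is drawn independently of the play $x_t$, the matrix and the lifetimes. So the learner's expected gain is
$$T_0\,\mathbb E\Big\langle w,\frac1n\sum_iZ_i\Big\rangle=T_0\Big(\frac1{2k}+\frac1n\Big)\sum_iF_i\le9T_0\Big(\frac n{2k}+1\Big)\sqrt{\frac uk}\le0.18\,T_0.$$
Thus $\mathbb E\,\mathrm{Reg}\ge0.08\,T_0$, and the distribution is $T_0$-hard. ∎

### C.2 Proof of Theorem 4

Put $\lambda=\Lambda/\ln d$. The hypothesis $\beta\le1/d$ gives $\lambda\ge2$ and $\beta\le e^{-\Lambda/2}$. For each of the two terms we give a distribution over sequences, and averaging then yields a fixed sequence.

**The term $\sqrt{T\Lambda}$.** Use the instance (10), with duplicated experts, on $j=\min\{T,\lfloor\Lambda/8\rfloor\}$ stretches of $n=\lfloor T/j\rfloor$ rounds. The signs $-x_tg_t$ are independent and uniform. By the Paley–Zygmund inequality, their sum over a stretch is at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$. So with probability at least $e^{-3j}>\beta$, the regret is at least
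$$j\sqrt n/4=\Omega\big(\min\{T,\sqrt{T\Lambda}\}\big).$$
This proves the theorem when $T\le\Lambda$. Assume from now on that $T>\Lambda$.

**The privacy term.** Set
$$k=\Big\lfloor\frac\Lambda{8\ln\lambda}\Big\rfloor,\qquad q=\frac1{2\lambda},\qquad m=\min\Big\{\Big\lfloor\frac Tk\Big\rfloor,\Big\lfloor\frac{\ln d}{16\varepsilon}\Big\rfloor\Big\}.$$
Then $1\le k\le d^{1/16}$, $q^k\ge e^{-\Lambda/4}$ and $(1-q)^k\ge d^{-1/4}$.

There are $k$ phases of $m$ rounds. Include each expert in $S_1$ independently with probability $d^{-1/2}$. Include each expert in $K_j$ independently with probability $q$, and put $S_{j+1}=S_j\setminus K_j$. During phase $j$, experts in $S_j$ have loss $0$ and all others have loss $1$.

Let $y_j$ be the play at an independent uniform round of phase $j$. Let $E$ be the event that at least $k/2$ distinct experts among $y_1,\dots,y_k$ lie in $S_1$. If the algorithm is run on the zero sequence, $E$ has probability at most $2^kd^{-k/4}$. By (1), on the true sequence,
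$$\Pr[E]\le\big(2e^{\varepsilon m}d^{-1/4}\big)^k.$$

Let $F$ be the event that $y_j\in K_j$ for every $j$. Whatever has happened through phase $j$, the condition $y_j\in K_j$ has probability exactly $q$. Hence $\Pr[F]=q^k$. Moreover, conditioning on $F$ changes the process only by replacing each $K_j$ with $K_j'\cup\{y_j\}$, where the $K_j'$ are independent with the original law. Since $1/q\le2d^{1/16}$,
$$\Pr[E\mid F]\le(4d^{-1/8})^k\le1/4.$$

On $F$, the $y_j$ that lie in $S_j$ are distinct. So outside $E$, at least $k/2$ indices have $y_j\notin S_j$. In the conditioned process, the sampled round of each phase is still uniform and independent of that phase's plays. Therefore
$$\mathbb E[L_{\rm alg}\mid F]=m\sum_j\Pr[y_j\notin S_j\mid F]\ge\tfrac38km.$$
As $L_{\rm alg}\le km$, it follows that $\Pr[L_{\rm alg}\ge km/8\mid F]\ge1/4$.

The size of $S_1\setminus\bigcup_jK_j'$ is binomial with mean at least $d^{1/4}$. It exceeds $k$ with probability at least $7/8$, and in that case $L^\star=0$. Altogether,
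$$\Pr[\mathrm{Reg}_T\ge km/8]\ge q^k/8\ge e^{-\Lambda/4}/8>\beta.$$
Finally, $km=\Omega\big(\min\{T,\ \Lambda\ln d/(\varepsilon\ln\lambda)\}\big)$. ∎
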